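# Rank assumptions for several endpoints in competing risks models with endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the instrumental quantile model for competing risks can hold for several endpoints at once. We show that rank similarity holds for every pooling of the causes only if the treatment is unconfounded. This requires that the treatment changes the mix of causes in a nondegenerate way and that the incidence functions are smooth at time zero. Under these conditions, the only exception is a binary treatment with two causes. For a binary treatment with more causes, the estimating equations themselves are valid for all poolings only when no instrument is needed. Imposing the model on the causes of a single classification does allow confounding, and it identifies more than separate analyses do. With two causes and sufficient follow-up, the probability of each cause is identified under every treatment, and the identified quantiles form an interval together with isolated points. With a binary treatment and any number of causes, we give the sharp identified set.

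## 1 Introduction

The causes in a competing risks analysis are categories chosen by the analyst. In a screening trial, one may study death from the targeted cancer, from any cancer, from anything but cancer, or from all causes. Each of these endpoints pools finer causes, and a study usually reports several of them. Their cumulative incidence functions are linked, because the incidence of a pool is the sum of the incidences of its members.

Beyhum, Florens and Van Keilegom (2021), henceforth BFV, study the effect of an endogenous categorical treatment on one such endpoint. They set the duration to infinity when the subject fails from another cause, and they apply the instrumental quantile model of Chernozhukov and Hansen (2005) to the resulting variable. This identifies the counterfactual quantiles at most up to the smallest counterfactual probability of the cause. BFV propose to repeat the analysis for each cause, and their application does so for breast cancer and for the pool of all other causes. The version of the model without competing risks (Beyhum, Florens and Van Keilegom, 2022) can likewise be applied to the overall duration. Each analysis needs a rank assumption for its own endpoint. We ask whether these assumptions can hold together, and what they imply when they do.

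Our main result is that they cannot hold for all poolings unless the treatment is unconfounded. With two causes and three treatment values, it is enough to assume rank similarity for the two causes and for overall survival. With a binary treatment, the same conclusion holds once there are three causes. In that case it does not depend on how the method is justified: if the equations of BFV are correct for every pooling, then so is the naive comparison of treated and untreated subjects.

We then impose the model on the causes of one classification only. This adds an equation that links the causes. With two causes, it identifies the probability of each cause under each treatment value, a question that BFV leave open. For a binary treatment this is a short step from their results. With more treatment values a new feature appears: identification stops at their frontier and then returns at isolated higher quantiles.

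Other instrumental methods for competing risks target compliers (Richardson et al., 2017) or restrict the hazards (Martinussen and Vansteelandt, 2020). If the duration is ignored, the cause is a discrete outcome whose counterfactual distribution is in general only bounded (Balke and Pearl, 1997; Chesher, 2010), although Boussim (2026) obtains point identification from an odds-ratio restriction. Our results for a binary treatment use the counterfactual mapping of Vuong and Xu (2017) and Wüthrich (2020), and the density envelope of Kitagawa (2021).

The closest precedents for the main result are of three kinds. Fine–Gray models for different causes are known to conflict (Austin et al., 2021; Bonneville et al., 2024), but that conflict comes from their functional form, whereas here the marginal distributions are nonparametric. Kono (2026) notes that rank similarity for a vector of outcomes need not pass to its components, and Roth and Sant'Anna (2023) characterize when parallel trends survives all monotone transformations of the outcome. Our question is of the latter type. Finally, the proof is related to work on Cauchy's equation along a curve (Forti, 1984; Sablik, 1990; Shalit, 2009), where regularity also decides whether solutions are linear. That work has one unknown function, while we have one for each endpoint. We know of no earlier result on rank assumptions under pooling of causes.

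Section 2 sets up the model and Section 3 treats pooling. Sections 4 and 5 cover identification and estimation, and Section 6 concludes. The appendices contain the proofs.

## 2 The model

### 2.1 Structural model

The treatment $Z$ takes $L\ge2$ values, the instrument $W$ takes $K$ values, and the set of causes is $\mathcal J=\{1,\dots,J\}$ with $J\ge2$. Let $T(z)$ and $E(z)$ be the potential duration and cause under treatment $z$, and let $(T,E)=(T(Z),E(Z))$.

An *endpoint* is a nonempty set $S\subset\mathcal J$. We put $T^S(z)=T(z)$ if $E(z)\in S$ and $T^S(z)=\infty$ otherwise. The structural cumulative incidence is $F_z^S(t)=\mathbb P(T^S(z)\le t)$, and we write $j$ for $\{j\}$. Two assumptions are maintained throughout.

**(A)** There is $\tau<\infty$ such that $T(z)\le\tau$ for all $z$. Each $F^j_z$ vanishes at $0$ and is continuous and strictly increasing on $[0,\tau]$.

**(I)** For each $z$, $(T(z),E(z))$ is independent of $W$.

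Durations with support $\mathbb R_+$ are covered by the change of time $t\mapsto t/(1+t)$. Let $p_z^S=F_z^S(\tau)$ and $\underline p^S=\min_zp_z^S$, and let $\varphi_z^S:[0,p^S_z]\to[0,\tau]$ be the inverse of $F_z^S$. The rank assumption for the endpoint $S$ is as follows.

**(M$_S$)** There is a function $H^S$ such that, for all $t,z,z',w$,
$$\mathbb P(T^S(z')\le t,\,Z=z\mid W=w)=H^S(F^S_{z'}(t),z|w).\tag{2.1}$$

This is rank similarity given $(Z,W)$. BFV assume rank invariance, under which all the $T^S(z')$ are generated by one uniform residual $U^S$. That implies (2.1) with $H^S(u,z|w)=\mathbb P(U^S\le u,Z=z|W=w)$. Appendix A.2 compares the two assumptions.

The function $H^S(\cdot,z|w)$ is nondecreasing on its domain $[0,\max_zp_z^S]$, and (I) gives
$$\sum_zH^S(u,z|w)=u.\tag{2.2}$$
In particular, $H^S(\cdot,z|w)$ is Lipschitz.

### 2.2 Quantities of interest

We wish to recover the quantiles $\varphi_z^S(u)$ and the probabilities $p_z^S$. The data consist of $Z$, $W$, $\min(T,C)$ and $E\cdot I(T\le C)$, where $C$ is a censoring time. Let
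$$P^S(t,z|w)=\mathbb P(T\le t,E\in S,Z=z|W=w).$$
Equations (2.1) and (2.2) yield the system on which the estimator of BFV is based:
$$\sum_zP^S(\varphi^S_z(u),z|w)=u\quad\text{for all }w\text{ and all }u\le\underline p^S.\tag{2.3}$$
For a binary treatment, no weaker assumption can justify this system.

**Lemma 2.1.** *If $L=2$, then (2.3) is equivalent to (M$_S$).*

We call the treatment *unconfounded* if $(T(z),E(z))$ is independent of $(Z,W)$ for each $z$. In that case (M$_S$) holds for all $S$, and $F_z^S(t)=\mathbb P(T\le t,E\in S|Z=z)$.

## 3 The role of pooling

### 3.1 An example

Validity for each cause does not imply validity for their pool. Take two causes with constant hazards $(1,1)$ without treatment and $(1/2,2)$ with treatment. Let $U$ be uniform and independent of a binary $W$, and use $U$ and $1-U$ as the ranks for causes 1 and 2. Nobody is treated when $W=0$. When $W=1$, a subject is treated with probability $0.9$ if $U<1/2$ and with probability $0.3$ otherwise.

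Rank invariance holds for both causes. For the overall duration, to first order in $u$, the system (2.3) in the unknown quantiles $\theta_0,\theta_1$ reads
$$2\theta_0=u,\qquad0.8\,\theta_0+1.05\,\theta_1=u.$$
It reports that treatment lowers the initial overall hazard from $2$ to $1.75$. In fact treatment raises it to $2.5$. The question is whether some other form of confounding would suit all the endpoints.

### 3.2 Rank similarity for all endpoints

It is convenient to measure time by overall incidence. For $s\in[0,1]$, let
$$a_z^S(s)=F_z^S(\varphi_z^{\mathcal J}(s)).$$
This is the proportion of subjects who have failed from $S$ by the time a proportion $s$ has failed from any cause. It is continuous and strictly increasing in $s$ and additive in $S$, and $a_z^{\mathcal J}(s)=s$.

Fix a value $(z^*,w)$ of $(Z,W)$ and write $H_S=H^S(\cdot,z^*|w)$. The left side of (2.1) is additive in $S$. Hence, if (M$_S$) holds for all endpoints,
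$$H_S(a_z^S(s))=\sum_{j\in S}H_j(a_z^j(s))\quad\text{for all }S,\ z\text{ and }s.\tag{3.1}$$
These equations hold only along $L$ curves. We give conditions under which all their solutions are nevertheless linear.

**(D)** The functions $F_z^j$ and $P^j(\cdot,z|w)$ are infinitely differentiable on some interval $[0,\eta)$, and $(F_z^j)'(0)>0$.

Let $\alpha_z^S=(a_z^S)'(0)$, the share of $S$ in the initial hazard under treatment $z$. For $S\ne\mathcal J$ and $z\ne z'$, we call $\{s\in(0,1):a_z^S(s)=a_{z'}^S(s)\}$ a *crossing set*.

**(N)** For $S\neq\mathcal J$ and $z\ne z'$, we have $\alpha^S_z\ne\alpha^S_{z'}$ and the crossing set has Lebesgue measure zero. Two crossing sets are disjoint unless they involve the same pair of treatment values and equal or complementary endpoints.

Assumption (N) says that the treatment changes the mix of causes, and that the curves cross one pair at a time. For constant cause-specific hazards it holds outside a null set of parameter values. Some condition of this kind is needed, because a treatment that only changes the time scale preserves all ranks, whatever the confounding.

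**Theorem 3.1.** *Let (D) and (N) hold, with $(J,L)\ne(2,2)$. Then (M$_S$) holds for every endpoint $S$ if and only if the treatment is unconfounded. When $L=2$, these statements are also equivalent to the validity of (2.3) for every endpoint.*

The proof, in Appendix B, first shows that the nonlinear Taylor coefficients of the $H_S$ at zero vanish. A contraction argument then gives linearity near zero. Finally, the equations carry linearity forward in time, including through the crossings.

Three consequences of the proof are useful. First, if $L\ge3$, the endpoints $\{j\}$, $\mathcal J\setminus\{j\}$ and $\mathcal J$ already make $T^j(z)$ independent of $(Z,W)$. Second, the instrument need not be relevant, and it may be constant. Third, suppose that (2.1) is assumed only while $F_{z'}^{\mathcal J}(t)\le\bar s$, as is natural with limited follow-up. Then on that range
$$\mathbb P(T^j(z')\le t\mid Z=z,W=w)=c_{z,w}F^j_{z'}(t)$$
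for constants $c_{z,w}$. Among the subjects who fail in this range, neither the time nor the cause is confounded.

### 3.3 Limits of the result

The exception $J=L=2$ is real. Smoothness at the origin cannot be dropped, and (N) cannot be replaced by the condition that the treatment affects each cause differently.

**Proposition 3.1.** *In each of the following cases there is a confounded model that satisfies (M$_S$) for all $S$:*

*(i) $J=L=2$, and (D) and (N) hold;*

*(ii) $J=2$, $L=3$, (N) holds, and all $F_z^j$ and $P^j(\cdot,z|w)$ are Lipschitz and infinitely differentiable on $(0,\tau]$;*

*(iii) $J=3$, $L=2$, (D) holds, and the three cause-specific hazard ratios are constant and distinct.*

One may also consider only the single causes and overall survival. The threshold is then $L=J+1$. We prove this under a stronger smoothness condition.

**Proposition 3.2.** *Consider models that satisfy (D) and (M$_S$) for $S=\{1\},\dots,\{J\},\mathcal J$, and in which the left side of (2.1) is real analytic on $[0,\tau)$. If $L\ge J+1$ and the shares $(\alpha^j_z)$ lie outside a null set that depends only on $J$ and $L$, the treatment is unconfounded. If $L\le J$, there is a confounded model for every value of the shares.*

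## 4 Identification

### 4.1 System of equations

From now on we fix one classification and assume (M$_j$) for each cause $j$, with no assumption on pools. We also require sufficient follow-up.

**(C)** Given $(Z,W)$, $C$ is independent of $(T,E)$ and $\mathbb P(C\ge t|Z,W)>0$ for all $t<\tau$.

The functions $P^j$ are then identified (BFV, Section 3.2). Every subject fails from exactly one cause under each treatment $z'$, so
$$\sum_jH^j(p^j_{z'},z|w)=\mathbb P(Z=z|W=w)\quad\text{for all }z,z',w.\tag{4.1}$$
Separate analyses of the causes ignore this equation. It is the only link between them.

**Lemma 4.1.** *A collection $(F_z^j)$ satisfying (A) belongs to the identified set if and only if there are nondecreasing functions $H^j(\cdot,z|w)$ that satisfy (2.2), (4.1) and*
$$H^j(F_z^j(t),z|w)=P^j(t,z|w)\quad\text{for all }j,t,z,w.\tag{4.2}$$

### 4.2 Point identification with two causes

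Let $J=2$ and write $p_z=p_z^1$. We order the outcomes as one would if cause 1 were recovery and cause 2 were death. Let $\tilde T=T$ if $E=1$ and $\tilde T=2\tau-T$ if $E=2$, and put
$$Q(y,z|w)=\mathbb P(\tilde T\le y,Z=z|W=w).$$
Under treatment $z$, the $u$-quantile of this outcome is $q_z(u)=\varphi^1_z(u)$ for $u\le p_z$ and $q_z(u)=2\tau-\varphi_z^2(1-u)$ for $u\ge p_z$. By (4.2),
$$Q(q_z(u),z|w)=\begin{cases}H^1(u,z|w)&\text{if }u\le p_z,\\ \mathbb P(Z=z|W=w)-H^2(1-u,z|w)&\text{if }u\ge p_z.\end{cases}$$

The two expressions differ in general, so the ordered outcome need not be rank similar. However, (4.1) says that they agree whenever $u$ is one of the $p_{z'}$. Summing over $z$ and using (2.2), we find that $\theta=(q_z(u))_z$ solves
$$\sum_zQ(\theta_z,z|w)=u\quad\text{for all }w\tag{4.3}$$
when $u$ is one of the $p_{z'}$, when $u\le\min_zp_z$, and when $u\ge\max_zp_z$.

At $u=p_{z'}$ the level is unknown, but one coordinate is known, since $q_{z'}(p_{z'})=\tau$. There are therefore $L$ unknowns, as in the usual system. We use the following relevance condition on the observed distribution.

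**(R)** If $\theta,\theta'\in[0,2\tau]^L$ agree in at least one coordinate and $\sum_z[Q(\theta_z,z|w)-Q(\theta'_z,z|w)]$ does not depend on $w$, then $\theta=\theta'$.

For example, let $W$ be a randomized assignment to one of the $L$ treatments. Suppose that each subject either complies or takes a fixed treatment, and that the outcomes of compliers have full support. The sum in (R) is then a constant plus a term $\gamma_w$ that vanishes exactly when $\theta_w=\theta'_w$. Hence (R) holds.

For the converse we use an overlap condition.

**(O)** For some $\epsilon>0$, $H^j(u,z|w)-\epsilon u$ is nondecreasing in $u$ for all $j,z,w$.

**Theorem 4.1.** *Let $J=2$ and let (M$_1$), (M$_2$), (C) and (R) hold.*

*(i) The probabilities $p^j_z$ are identified for all $j$ and $z$.*

*(ii) For $u\le p^j_z$, the quantile $\varphi^j_z(u)$ is identified if $u\le\underline p^j$ or if $u=p^j_{z'}$ for some $z'$.*

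*(iii) Under (O), it is not identified for any other $u\le p_z^j$. Moreover, no $p_z^1>\underline p^1$ remains identified if (M$_2$) is not imposed.*

### 4.3 Partial identification with more causes

Let $Z\in\{0,1\}$ and let $J$ be arbitrary. The relevance condition takes the following form.

**(R')** For all $j$, $z$ and $0\le t<t'\le\tau$, $P^j(t',z|w)-P^j(t,z|w)$ is not constant in $w$.

Put $\theta_z^j=\varphi_z^j(\underline p^j)$, so that $\theta_z^j<\tau$ exactly when $p_z^j>p_{1-z}^j$. Let $m_z^j$ be the mass on $(\theta_z^j,\tau]$ of the smallest measure that is at least $dP^j(\cdot,z|w)$ for every $w$. When densities exist, $m_z^j$ is the integral of their maximum over $w$.

**Theorem 4.2.** *Let $L=2$, and let (C), (R') and (M$_j$) for all $j$ hold.*

*(i) The numbers $\underline p^j$ and $\theta^j_z$, the restriction of $F_z^j$ to $[0,\theta_z^j]$ and the sign of $p_1^j-p_0^j$ are identified.*

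*(ii) A collection $(\tilde F_z^j)$ satisfying (A) is in the identified set if and only if $\tilde F_z^j=F^j_z$ on $[0,\theta_z^j]$ and $\tilde F_z^j-P^j(\cdot,z|w)$ is nondecreasing, for all $j,z,w$.*

*(iii) The identified set of the probabilities consists of all $(\tilde p^j_z)$ such that $\sum_j\tilde p_z^j=1$ for both $z$ and*
$$\tilde p_z^j=\underline p^j\ \text{ if }\theta_z^j=\tau,\qquad\tilde p_z^j\ge\underline p^j+m_z^j\ \text{ if }\theta_z^j<\tau.$$

Thus the effect on the probability of a cause is point identified when no other cause moves in the same direction. When several causes move together, the sum of their effects is identified and its division among them is bounded.

## 5 Estimation

Consider the setting of Theorem 4.1 with an i.i.d. sample of size $n$, and fix $z$. Let $\beta=(u,(\theta_{z'})_{z'\ne z})\in[0,1]\times[0,2\tau]^{L-1}$ and
$$\Psi(\beta)=\Big(Q(\tau,z|w)+\sum_{z'\ne z}Q(\theta_{z'},z'|w)-u\Big)_w\in\mathbb R^K.$$
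By (R), $\Psi$ has a unique zero $\beta_0$, whose first coordinate is $p_z$. Replace $Q$ by an estimator $\widehat Q$ to obtain $\widehat\Psi$, and let $\widehat\beta$ minimize $\|\widehat\Psi\|$ up to $o_P(n^{-1/2})$. No smoothing is needed.

**Proposition 5.1.** *Suppose that $\sqrt n(\widehat Q-Q)$ converges weakly in the supremum norm to a centered Gaussian process with continuous paths. Suppose also that $\Psi$ is differentiable at $\beta_0$, with Jacobian $A$ of rank $L$. Then*
$$\sqrt n(\widehat\beta-\beta_0)=-(A^\top A)^{-1}A^\top\sqrt n\,\widehat\Psi(\beta_0)+o_P(1).$$
*In particular, the estimator of $p_z$ is asymptotically normal.*

Without censoring, the empirical version of $Q$ satisfies the first condition by Donsker's theorem. With censoring one can use Aalen–Johansen estimators, and the condition then restricts the censoring near $\tau$. Differentiability can fail when $p_z=p_{z'}$, because $\theta_{z'}$ then lies at the junction of the two causes.

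## 6 Conclusion

A rank assumption for a competing risks endpoint depends on how the causes are classified. Under the conditions of Theorem 3.1, an argument that would justify it for every classification also rules out confounding. An analyst who suspects confounding should therefore defend the assumption for a specific classification and obtain pooled incidences by addition. With two causes, this also identifies the probabilities of the causes.

Several questions remain open. Theorem 3.1 concerns exact compatibility, and it gives no lower bound on the disagreement between endpoints for a given amount of confounding. Section 4 needs sufficient follow-up, which the heavily censored trial analyzed by BFV does not provide. Finally, when both $J$ and $L$ exceed two, we have only the implicit description of the identified set in Lemma 4.1.

## Appendix A: On the model

### A.1 Proof of Lemma 2.1

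We have seen that (M$_S$) implies (2.3). Conversely, let $Z\in\{0,1\}$ and $u\le\underline p^S$. By (I) and (2.3),
$$\mathbb P(T^S(0)\le\varphi_0^S(u),Z=1|W=w)=u-P^S(\varphi_0^S(u),0|w)=P^S(\varphi_1^S(u),1|w).$$
The same holds with $0$ and $1$ exchanged. Hence $\mathbb P(T^S(z')\le\varphi^S_{z'}(u),Z=z|W=w)$ does not depend on $z'$, and we take it as $H^S(u,z|w)$. A level $u>\underline p^S$ is reached under at most one treatment value, so (2.1) simply defines $H^S$ there. $\Box$

### A.2 Rank invariance

Rank invariance for all endpoints contradicts (N) even without confounding. Consider a subject with overall rank at most $s<\underline p^j$ who fails from $j$ under $z$. Its rank for $j$ is at most $a_z^j(s)<\underline p^j$, so it also fails from $j$ under any $z'$, with the same overall rank. Thus $a_z^j(s)\le a^j_{z'}(s)$, and equality follows by symmetry. This is why Section 3 uses the weaker assumption.

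For a single classification with $J=2$ or $L=2$, the two assumptions give the same identified set. Theorems 4.1 and 4.2 therefore also describe what rank invariance for each cause identifies. To see this, fix $(z,w)$ with positive probability. Extend $G^j=H^j(\cdot,z|w)/\mathbb P(Z=z|W=w)$ linearly to a distribution function on $[0,1]$, which preserves (2.2). It suffices to construct variables $U^j\sim G^j$ such that, for each $z'$, exactly one $j$ has $U^j<p^j_{z'}$. We then set $E(z')=j$ and $T(z')=\varphi^j_{z'}(U^j)$.

If $J=2$, take $U^1$ and $U^2$ countermonotone and use (4.1). If $L=2$, take a maximal coupling of $E(0)$ and $E(1)$. The events $\{E(0)=j\}$ and $\{E(1)=j\}$ are then nested. Draw $U^j$ from $G^j$ restricted to the corresponding interval among those cut out by $p_0^j$ and $p_1^j$.

## Appendix B: Proof of results on pooling

### B.1 Reduction and two lemmas

To prove Theorem 3.1, we must deduce from (3.1) that $H_j(a^j_z(s))=\mathbb P(Z=z^*|W=w)\,a_z^j(s)$ for each $j$ and $z$. If $L\ge3$, we pool the causes other than $j$ and keep (3.1) for three treatment values, including $z$. If $L=2$, we pool the causes other than $j$ into two groups. These operations preserve (N), so only two cases remain.

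*Case A:* two causes and three treatment values.

*Case B:* three causes and two treatment values, labelled $0$ and $1$.

**Lemma B.1.** *In either case, let $k\geq1$ be an integer and suppose that*
$$b_S(\alpha_z^S)^k=\sum_{j\in S}b_j(\alpha_z^j)^k\quad\text{for all }S\text{ and }z.\tag{B.1}$$
*If $k=1$, all the $b_S$ are equal. If $k\ge2$, they all vanish.*

**Proof.** *Case A.* The function $b_1\alpha^k+b_2(1-\alpha)^k$ takes the same value at three points of $(0,1)$. By Rolle's theorem, $b_1(\alpha/(1-\alpha))^{k-1}=b_2$ at two points. This gives both claims.

*Case B.* Put $r_S=\alpha_1^S/\alpha_0^S$, so that $r_{\mathcal J}=1$. The three differences $\alpha_1^j-\alpha^j_0$ are nonzero and sum to zero. After relabelling causes and treatments, we have $r_1,r_2<1<r_3$. Then $r_{13}=(1-\alpha_1^2)/(1-\alpha_0^2)>1$, and $r_{13}$ is a weighted mean of $r_1$ and $r_3$. The same reasoning applies to $r_{23}$. Hence
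$$r_j<1<r_{j3}<r_3,\qquad j=1,2.$$

With $y_j=b_j(\alpha^j_0)^k$, eliminating $b_S$ from (B.1) gives $\sum_{j\in S}y_j(r_j^k-r_S^k)=0$. For $S=\{j,3\}$ this reads
$$y_j=y_3\,\frac{r_3^k-r_{j3}^k}{r_{j3}^k-r_j^k},\qquad j=1,2.$$
The solution space therefore has dimension at most one. For $k=1$ it contains the constants, which proves the first claim.

The equation for $S=\mathcal J$ now becomes $y_3(\chi_1(k)+\chi_2(k)-1)=0$, where
$$\chi_j(k)=\frac{(1-r_j^k)(r_3^k-r_{j3}^k)}{(r_{j3}^k-r_j^k)(r_3^k-1)}.$$
Since $k=1$ admits a nonzero solution, $\chi_1(1)+\chi_2(1)=1$.

Let $2\xi_1,2\xi_2,2\xi_3>0$ be the successive gaps between the logarithms of $r_j,1,r_{j3},r_3$. Then
$$\chi_j(k)=\frac{\sinh k\xi_1}{\sinh k(\xi_1+\xi_2)}\cdot\frac{\sinh k\xi_3}{\sinh k(\xi_2+\xi_3)}.$$
Both factors are strictly decreasing in $k$, because $x\coth x$ is strictly increasing on $(0,\infty)$. For $k\ge2$ we get $\chi_1(k)+\chi_2(k)<1$. Hence $y_3=0$, and all the $b_S$ vanish. $\Box$

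A *profile* $\gamma=(\gamma_z^S)$ is either $(\alpha_z^S)$ or $(a_z^S(s_0))$ for some $s_0\in(0,1)$. It has a *tie* if $\gamma_z^j=\gamma_{z'}^j$ for some cause $j$ and some $z\neq z'$. We say that $S$ is *behind* for $z$ if $\gamma_z^S<\max_{z'}\gamma_{z'}^S$.

**Lemma B.2.** *Let $\gamma$ have no tie. Let the numbers $X_z^S$ be additive in $S$, with $X_z^{\mathcal J}$ the same for all $z$. Then, for an absolute constant $C_0$,*
$$\max_{S,z}|X_z^S|\le C_0\max\{|X_z^S|:S\text{ is behind for }z\}.$$

**Proof.** We express every $X_z^j$ as a fixed linear combination of terms that are behind.

In Case A, order the treatment values by $\gamma_z^1$. Both causes are behind for the middle value, and this determines $X^{\mathcal J}$. One cause is behind for each of the other two values, and the remaining cause follows by subtraction.

In Case B, relabel so that causes 1 and 2 are behind for $z=1$. Then $\{3\}$, $\{1,3\}$ and $\{2,3\}$ are behind for $z=0$. These three endpoints determine every $X^j_0$, and hence $X^{\mathcal J}$. Finally, $X_1^3=X^{\mathcal J}-X_1^1-X_1^2$. $\Box$

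### B.2 Proof of Theorem 3.1

By Lemma 2.1 and the remark after it, we only need to show that (3.1) implies unconfoundedness. Steps 1 and 2 follow a classical scheme for iterative functional equations (Kuczma, 1968).

*Step 1: Taylor coefficients.* Near zero, $H_S=P^S(\cdot,z^*|w)\circ\varphi_{z^*}^S$. By (D), both $H_S$ and $a_z^S$ are infinitely differentiable there. Differentiating (3.1) at $s=0$ and applying Lemma B.1 shows that the $H_S'(0)$ have a common value $c$.

The functions $x_S(u)=H_S(u)-cu$ are Lipschitz and also satisfy (3.1). Suppose that $x_S(u)=b_Su^k+o(u^k)$ for all $S$, with $k\geq 2$. Dividing (3.1) by $s^k$ and letting $s\to0$ gives (B.1), so all the $b_S$ vanish. By induction, $x_S(u)=O(u^k)$ for every $k$.

*Step 2: vanishing near zero.* Define
$$X_z^S(s)=x_S(a_z^S(s)),\qquad M(s)=\max_{S,z}\sup_{s'\le s}|X_z^S(s')|.$$
The $X_z^S(s)$ are additive in $S$, and $X_z^{\mathcal J}(s)=x_{\mathcal J}(s)$ for all $z$.

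The profile $\alpha$ has no tie. Choose $\kappa<1$ larger than all those ratios $\alpha_z^S/\alpha^S_{z'}$ that are below one. If $S$ is behind for $z$, then $a_z^S(s)\le a_{z'}^S(\kappa s)$ for some $z'$ and all small $s$. Thus $a_z^S(s)=a^S_{z'}(s')$ for some $s'\le\kappa s$, and $|X_z^S(s)|\le M(\kappa s)$.

Lemma B.2 now gives $M(s)\le C_0M(\kappa s)$ for all small $s$. Choose $k$ with $C_0\kappa^k<1$. By Step 1, as $m\to\infty$,
$$M(s)\le C_0^mM(\kappa^ms)=O\big((C_0\kappa^k)^m\big)\to0.$$
Hence $M$ vanishes near zero.

*Step 3: continuation.* Let $s_0=\sup\{s:M(s)=0\}>0$, and suppose that $s_0<1$. Each $x_S$ vanishes on $[0,\max_za_z^S(s_0)]$. Take the profile at $s_0$. By continuity of the $a^S_z$, there is $s_1\in(s_0,1)$ such that
$$X_z^S=0\text{ on }[s_0,s_1]\text{ whenever }S\text{ is behind for }z.\tag{B.2}$$
If the profile has no tie, Lemma B.2 gives $M(s_1)=0$, which contradicts the definition of $s_0$.

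If there is a tie, (N) leaves one configuration in each case, up to relabelling.

- In Case A, two values $z,z'$ are tied and cause 2 is behind for both. Cause 1 is behind for the third value.
- In Case B, only cause 2 is tied. The endpoints $\{3\}$ and $\{2,3\}$ are behind for one value $z$, while $\{1\}$ and $\{1,2\}$ are behind for the other value $z'$.

In both cases, (B.2) shows that for each treatment value all but one of the $X^j$ vanish on $[s_0,s_1]$. It is therefore enough to prove that their sum $x_{\mathcal J}$ vanishes there.

Also by (B.2), $X_z^2=X_{z'}^2=0$ on $[s_0,s_1]$. Put $S_0=\mathcal J\setminus\{2\}$, $f=a_z^{S_0}$ and $g=a_{z'}^{S_0}$. Then
$$x_{S_0}\circ f=x_{\mathcal J}=x_{S_0}\circ g\ \text{ on }[s_0,s_1],\qquad f(s_0)=g(s_0).$$
The maps $f$ and $g$ are continuous and increasing. So the total variation of $x_{\mathcal J}$ on $[s_0,s]$ equals that of $x_{S_0}$ on $[f(s_0),f(s)]$, and also that of $x_{S_0}$ on $[f(s_0),g(s)]$. These variations are finite, so $x_{S_0}$ is constant between $f(s)$ and $g(s)$.

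If $s\in[s_0,s_1)$ and $f(s)<g(s)$, it follows that $x_{\mathcal J}=x_{S_0}\circ f$ is constant on a right neighborhood of $s$. The case $g(s)<f(s)$ is symmetric. By (N), the right derivative of $x_{\mathcal J}$ thus vanishes almost everywhere on $[s_0,s_1]$. Since $x_{\mathcal J}$ is Lipschitz and $x_{\mathcal J}(s_0)=0$, it vanishes on $[s_0,s_1]$. Again $M(s_1)=0$, a contradiction.

*Step 4: conclusion.* We have shown that $H_S(a_z^S(s))=c\,a_z^S(s)$ for all $s\in[0,1]$. Taking $S=\mathcal J$ and $s=1$ gives $c=\mathbb P(Z=z^*|W=w)$. By (2.1),
$$\mathbb P(T^j(z)\le t,Z=z^*|W=w)=\mathbb P(Z=z^*|W=w)\,F_z^j(t).$$
As $j$, $z$, $z^*$ and $w$ were arbitrary, the treatment is unconfounded. $\Box$

### B.3 Proof of Proposition 3.1

Take $\tau=1$ and $F_z^j(t)=\alpha_z^jt$. Suppose that Lipschitz functions $x_S$ satisfy $x_S(0)=0$, $x_{\mathcal J}(1)=0$ and
$$x_S(\alpha_z^St)=\sum_{j\in S}x_j(\alpha_z^jt),\qquad t\in[0,1],\tag{B.3}$$
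and that the terms on the right are not all identically zero.

Let $V=\pm1$ with equal probabilities, independently of $W$. Given $(V,W)$, let cause $j$ have incidence $\alpha_z^jt+\epsilon Vx_j(\alpha_z^jt)$ under treatment $z$. This defines a distribution when $\epsilon>0$ is small. Draw $Z$ independently of the potential outcomes given $(V,W)$, with probabilities that depend on $V$. Then (A) and (I) hold, and (M$_S$) holds with
$$H^S(u,z|w)=\mathbb P(Z=z|W=w)\,u+\epsilon\,\mathbb E[V I(Z=z)|W=w]\,x_S(u).$$
The treatment is confounded.

If (B.1) has nonzero solutions $b$ for $k=2$ and $b'$ for $k=3$, we can take $x_S(u)=\mu b_Su^2+\mu'b'_Su^3$. Here $(\mu,\mu')\ne0$ is chosen so that $x_{\mathcal J}(1)=0$. The resulting model is polynomial, so (D) holds.

(i) Take $\alpha_0^1\neq\alpha^1_1$. The system (B.1) has two nontrivial equations in three unknowns, so it has a nonzero solution for every $k$.

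(ii) Let $\rho\in(0,1)$ solve $\rho^3+\rho^2=1$. Since $\rho^5+\rho-1=(\rho^3+\rho^2-1)(\rho^2-\rho+1)$, we also have $\rho+\rho^5=1$. Take the shares $(\rho,\rho^5)$, $(\rho^2,\rho^3)$ and $(\rho^3,\rho^2)$, which satisfy (N). For all $S$, let
$$x_S(u)=u\sin(2\pi\log u/\log\rho),\qquad x_S(0)=0.$$
This function is Lipschitz, vanishes at $1$ and satisfies $x_S(\rho u)=\rho\,x_S(u)$. Hence (B.3) holds.

(iii) Take the shares $(1/6,1/3,1/2)$ and $(1/2,1/3,1/6)$, whose hazard ratios are $3$, $1$ and $1/3$. For each pool $S$, the two equations in (B.1) must give the same $b_S$. If $b_1=b_3$, this holds for $\{1,3\}$ and $\mathcal J$, and the conditions for $\{1,2\}$ and $\{2,3\}$ coincide. One linear equation in $(b_1,b_2)$ remains, so there is a nonzero solution for every $k$. $\Box$

### B.4 Proof of Proposition 3.2

For these endpoints, (B.1) reduces to the $L$ equations $b_{\mathcal J}=\sum_jb_j(\alpha^j_z)^k$ in $J+1$ unknowns. If $L\le J$, there is a nonzero solution for every $k$, and the construction in Section B.3 applies.

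Let $L\ge J+1$. Outside a null set, the share vectors span $\mathbb R^J$, and then the solutions for $k=1$ are constant. For $k\ge2$, the functions $1,(\alpha^1)^k,\dots,(\alpha^J)^k$ are linearly independent on the simplex, as one sees by evaluating them at its vertices and barycenter. Some $(J+1)\times(J+1)$ minor of the system is therefore a nonzero polynomial in the shares.

After removing countably many null sets, the conclusion of Lemma B.1 holds. Step 1 of Section B.2 then shows that $t\mapsto x_j(F_z^j(t))$ vanishes to all orders at zero. This function is analytic on $[0,\tau)$ and continuous on $[0,\tau]$, so it vanishes identically. Step 4 completes the proof. $\Box$

## Appendix C: Proof of identification and estimation results

### C.1 Proof of Lemma 4.1

Necessity follows from (2.1) and (I). Conversely, given $(Z,W)=(z,w)$, let $(T(z'),E(z'))$ have the incidence functions
$$H^j(F^j_{z'}(t),z|w)/\mathbb P(Z=z|W=w).$$
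They define a distribution by (4.1). Take the potential outcomes and $C$ to be conditionally independent, and give $C$ its original conditional law. If $\mathbb P(Z=z|W=w)=0$, then $H^j(\cdot,z|w)=0$ by (4.1). Thus (2.1) holds in all cases. Equation (2.2) gives (I) and the marginals $F_z^j$, and (4.2) reproduces the observed distribution. $\Box$

### C.2 Proof of Theorem 4.1

By (R), two solutions $(u,\theta)$ and $(u',\theta')$ of (4.3) coincide as soon as $\theta$ and $\theta'$ share a coordinate.

Every model compatible with the data supplies a solution with $\theta_{z'}=\tau$, namely its own $p_{z'}$ and $(q_z(p_{z'}))_z$. These quantities are therefore identified. This proves (i), and also (ii) at the levels $p^j_{z'}$.

In particular, $q_z(\underline p^1)$ is identified. For $t\le q_z(\underline p^1)$, every compatible model supplies a solution with $\theta_z=t$ and $u=F_z^1(t)$. So $F^1_z$ is identified on this interval. Cause 2 is symmetric, which proves (ii).

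For (iii), let $u_0\in(\underline p^j,p_z^j)$ differ from all the $p^j_{z'}$, and let $z_*$ attain $\underline p^j$. Take an $\epsilon$-Lipschitz function $\delta$ with $\delta(u_0)>0$ that vanishes on $[0,\underline p^j]$ and at each $p_{z'}^j$. By (2.2), $\epsilon\le1/2$, so $\sigma(u)=u+\delta(u)$ is strictly increasing. Leave the other cause unchanged, and for all $z'$ put
$$\tilde F^j_{z'}=\sigma\circ F^j_{z'},\qquad\tilde H^j(\sigma(u),z'|w)=H^j(u,z'|w)+\delta(u)I(z'=z_*).$$
These functions are nondecreasing by (O), and they satisfy (2.2), (4.1) and (4.2). By Lemma 4.1, $\tilde F$ is in the identified set. Its quantile is $\varphi_z^j(\sigma^{-1}(u_0))\neq\varphi_z^j(u_0)$.

If (M$_2$) is not imposed, use the same perturbation for $j=1$ at $u_0=p_z^1>\underline p^1$. Take $\delta(u_0)>0$ small and let $\delta$ vanish at the other values of $p^1_{z'}$. For each $z'$ with $p^1_{z'}=u_0$, subtract $\delta(u_0)F_{z'}^2(t)/p_{z'}^2$ from $\mathbb P(T^2(z')\le t,Z=z_*|W=w)$. This restores the total masses, and (O) preserves monotonicity. The new model satisfies (A), (I) and (M$_1$). It has a different $p_z^1$ and, because $z'\ne z_*$, the same observed distribution. $\Box$

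### C.3 Proof of Theorem 4.2

(i) Let $\Gamma$ be the set of $(t_0,t_1)\in[0,\tau]^2$ at which $P^j(t_0,0|w)+P^j(t_1,1|w)$ does not depend on $w$. By (R'), $\Gamma$ meets each horizontal or vertical line at most once. By (2.3), it contains the curve
$$\{(\varphi_0^j(u),\varphi_1^j(u)):u\le\underline p^j\}$$
of any compatible model. One coordinate of this curve covers $[0,\tau]$, so the curve is all of $\Gamma$. Its last point is $(\theta_0^j,\theta_1^j)$, and (2.3) gives the level $u$ at each of its points. This proves (i).

(ii) The conditions are necessary by (i), and because $F_z^j(t)-P^j(t,z|w)=\mathbb P(T^j(z)\le t,Z\ne z|W=w)$ in any compatible model.

Conversely, keep $\tilde H^j=H^j$ on $[0,\underline p^j]$. If $\theta_z^j<\tau$ and $u=\tilde F^j_z(t)$ with $t\ge\theta_z^j$, set
$$\tilde H^j(u,z|w)=P^j(t,z|w),\qquad\tilde H^j(u,1-z|w)=u-P^j(t,z|w).$$
These functions agree with $H^j$ at $\underline p^j$, are nondecreasing, and satisfy (2.2) and (4.2). Equation (4.1) for $z=z'$ follows from (4.2). For $z\ne z'$ it then follows from (2.2) and $\sum_j\tilde p_{z'}^j=1$. Lemma 4.1 applies.

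(iii) Necessity follows from (ii). Conversely, on $(\theta_z^j,\tau]$ let $d\tilde F_z^j$ be the measure that defines $m_z^j$, plus a uniform measure of mass $\tilde p_z^j-\underline p^j-m^j_z$. The resulting function is continuous, and it is strictly increasing by (R'). It satisfies the conditions in (ii). $\Box$

### C.4 Proof of Proposition 5.1

We follow the argument of Pakes and Pollard (1989). The continuous function $\Psi$ has a unique zero on a compact set, and $\widehat\Psi$ converges to $\Psi$ uniformly in probability. Hence $\widehat\beta$ is consistent. The point $\beta_0$ is interior because $0<p_z<1$.

Let $\Lambda(\beta)=\widehat\Psi(\beta_0)+A(\beta-\beta_0)$. By asymptotic equicontinuity and differentiability,
$$\widehat\Psi(\beta_n)=\Lambda(\beta_n)+o_P(n^{-1/2}+\|\beta_n-\beta_0\|)$$
for every consistent sequence $\beta_n$. Since $\|\widehat\Psi(\widehat\beta)\|=O_P(n^{-1/2})$ and $A$ has rank $L$, we get $\widehat\beta-\beta_0=O_P(n^{-1/2})$.

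Let $\beta^*=\beta_0-(A^\top A)^{-1}A^\top\widehat\Psi(\beta_0)$, which minimizes $\|\Lambda\|$. Comparing $\widehat\beta$ with $\beta^*$ gives $\|\Lambda(\widehat\beta)\|\le\|\Lambda(\beta^*)\|+o_P(n^{-1/2})$. By orthogonality,
$$\|A(\widehat\beta-\beta^*)\|^2=\|\Lambda(\widehat\beta)\|^2-\|\Lambda(\beta^*)\|^2=o_P(n^{-1}),$$
which is the stated expansion. $\Box$
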